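# How Much Can a Greedy Teacher Slow Down an Active Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher who greedily adds a correctly labeled contrastive example to every answer can make an active learner slower than it would be alone. We determine how large this slowdown can be for a typical target. With $n$ hypotheses and a uniformly random target, the largest factor by which an unconstrained greedy teacher can increase the expected cost of generalized binary search is
$$\tfrac12(\ln\ln n)^2\pm O(\ln\ln n).$$
The upper bound holds even against the optimal active learner, where the set cover analysis gives only $O(\log n)$. Up to a factor of two, it holds whichever learner is being taught. We also determine the tail of the slowdown and, up to constants, the effect of constraining the contrastive examples. Arbitrary constraints raise the worst average slowdown to $\Theta(\sqrt{n/\log n})$.

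## 1 Introduction

An active learner chooses its examples without knowing the target hypothesis [Dasgupta, 2004; Nowak, 2008]. A teacher chooses them with full knowledge of the target [Goldman and Kearns, 1995]. An optimal teacher is therefore at least as efficient as any active learner. Optimal teaching is a set cover problem, however, and teachers in practice are greedy.

Wang, Singla and Chen [2021] combine the two roles. In each round the learner asks a query, and the teacher answers it and adds a contrastive example. They found that greedy help can backfire. On one target in a small class, generalized binary search (GBS) needs three examples alone and four with an unconstrained greedy teacher. Yet in their experiments, which average over all targets, that teacher always performs best.

This contrast raises a question. Is the harm confined to exceptional targets, or can a greedy teacher slow the learner down on most of the class? The set cover guarantee bounds the slowdown by $O(\log n)$ and gains nothing from averaging. We show that the answer is unbounded but almost exponentially smaller. Writing $\Lambda=\ln\ln n$, our contributions are as follows.

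I. With any learner, the expected number of rounds under an unconstrained greedy teacher is at most $\frac12\Lambda^2+O(\Lambda)$ times the expected cost of optimal active learning (Section 3).

II. For GBS, the same bound holds for the total number of examples, and the constant $\frac12$ is exact. There are classes on which GBS alone is asymptotically optimal and the teacher slows almost every target by this factor (Section 4.1).

III. The largest slowdown that a $\delta$ fraction of targets can suffer is $(1+o(1))\big(\frac12\Lambda^2+\ln\frac1\delta\big)$ for $n^{-o(1)}\le\delta\le\frac12$ (Section 4.1).

IV. For constrained teachers, we determine the worst average slowdown, up to constants, for every value of the approximation parameter $\alpha$ of Wang et al. (Section 4.2).

### 1.1 Related Work

**Contrastive examples.** Wang et al. [2021] compare the greedy teacher with the optimal teacher on a fixed target. Our benchmark is the learner without a teacher, and our bounds use the whole population of targets. Mansouri et al. [2025] and Ravari et al. [2026] study learners that exploit the rule by which contrastive examples are chosen. Here the learner eliminates hypotheses using labels only.

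**Greedy active learning.** For a uniform target, GBS is within a factor $O(\log n/\log \mathrm{OPT})$ of the optimal expected cost $\mathrm{OPT}$ [Li, Liang and Mussmann, 2020]. Its worst ratio over all classes is $\Theta(\log n/\log\log n)$, with the lower bound going back to Kosaraju et al. [1999] and Dasgupta [2004]. These analyses concern a decision tree, in which the version spaces at each level are disjoint. With a teacher, the version spaces reached by different targets can overlap heavily.

**Average-case and greedy teaching.** Kushilevitz et al. [1996] and Lee et al. [2007] study the average size of optimal teaching sets. Compton et al. [2025] give lower bounds for greedy procedures that also choose which concept to teach. We know of no earlier general $o(\log n)$ comparison between greedy teaching and optimal active learning.

**Techniques.** We use the classical charging argument for greedy set cover, and the geometrically shrinking sets that make it tight [Johnson, 1974; Chvátal, 1979]. Using part of a class as shared distractors for many targets recalls the construction of Kushilevitz et al. Lemma 1 is a Kraft-type inequality, in the spirit of weight arguments for search with lies [Rivest et al., 1980]. Appendix D uses the standard majority-label adversary; see Hegedüs [1995] and Dasgupta [2004].

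## 2 Slowdown by a Teacher: Problem Formulation

Let $\mathcal X$ be finite, and let $\mathcal H$ consist of $n$ distinct maps $\mathcal X\to\{\pm1\}$. Throughout, $n$ is sufficiently large and all implicit constants are absolute. When the target is $h$, the example $x$ removes the hypotheses in
$$S_h(x)=\{g\in\mathcal H:g(x)\ne h(x)\}.$$

### 2.1 The Protocol

We use the protocol of Wang et al. Suppose a round starts with version space $U$. The learner queries $x^q$ and receives its label. The teacher then supplies a labeled example from a nonempty set $\xi(x^q)\subseteq\mathcal X$. The *greedy teacher* maximizes the gain of the round,
$$\Delta(x)=|U\cap(S_h(x^q)\cup S_h(x))|,$$
over $x\in\xi(x^q)$. It is *$\alpha$-approximate* if, for every target and round, its gain is at least $\frac1\alpha\max_{x\in\mathcal X}\Delta(x)$. The *unconstrained* teacher has $\xi\equiv\mathcal X$ and $\alpha=1$.

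The *split* of $x$ in $U$ is the size of the smaller of the two label classes into which $x$ divides $U$. GBS queries an instance of largest split. All our bounds, upper and lower, hold however ties are broken.

### 2.2 Costs and Benchmarks

The *cost* of a run is the number of examples received until the version space is $\{h\}$. Charging for a complete last round would add at most one. We write

- $\mathrm{GBS}(h)$ for the cost of GBS alone;
- $\mathrm{GBS}^+(h)$ for its cost with the greedy teacher;
- $\mathrm{GT}(h)$ for the cost of classical greedy teaching, with no queries or constraints.

A deterministic learner working alone is a decision tree $T$ whose leaves are the hypotheses. We may assume that each of its queries has positive split. Let $d_T(h)$ be the depth of $h$. Expectations are over a uniform target, and
$$\mathrm{OPT}=\min_T\mathbb E\,d_T\ \ge\ \log_2n.$$
The *slowdown* of $h$ is $\mathrm{GBS}^+(h)/\mathrm{GBS}(h)$. The *average slowdown* is $\mathbb E\,\mathrm{GBS}^+/\mathbb E\,\mathrm{GBS}$.

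## 3 Greedy Teaching versus Optimal Learning: A General Bound

This section makes no assumption about the learner. Proofs are in the appendices.

Since the learner's queries are arbitrary, we measure progress over all sets of surviving hypotheses.

**Definition 1 (Guaranteed gain).** For $1\le m<n$, let
$$\kappa_h(m)=\min_{V\subseteq\mathcal H\setminus\{h\},\ |V|=m}\ \max_{x\in\mathcal X}|V\cap S_h(x)|,
\qquad
\Phi(h)=\sum_{m=1}^{n-1}\frac1{\kappa_h(m)}.$$

The potential $\Phi(h)$ bounds the number of greedy steps. The usual estimate $\kappa_h(m)\ge m/d_T(h)$ gives $\Phi(h)\le(1+\ln n)\,d_T(h)$. This estimate is tight only when each hypothesis in $V$ disagrees with $h$ just once along the path of $h$. The next lemma limits how many targets can have large sets of such close neighbors.

**Definition 2 (Disagreement weight).** Let $x_1,\dots,x_\ell$ be the queries on the path of $h$ in $T$. Let $p_i$ be the fraction of the current version space that survives $x_i$. For a labeling $g:\mathcal X\to\{\pm1\}$ and $0<\theta\le1$, set
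$$W_\theta(h,g)=\prod_{i:\ g(x_i)\ne h(x_i)}\theta p_i .$$

**Lemma 1.** *For every tree with $n\ge1$ leaves and every labeling $g$, we have $\sum_h W_\theta(h,g)\le n^\theta$.*

Applying this inequality at all scales $\theta$ gives our first theorem.

**Theorem 1.** *Pair any active learner with an $\alpha$-approximate greedy teacher, and let $R(h)$ be the number of rounds on target $h$. Then*
$$\mathbb E\,R\le\alpha\left(\tfrac12\Lambda^2+O(\Lambda)\right)\mathrm{OPT}.\tag{1}$$
*Moreover, for every tree $T$ and every $n^{-1/2}\le\delta\le\frac12$, more than a $1-\delta$ fraction of targets satisfy*
$$R(h)\le\alpha\left(\tfrac12\Lambda^2+\ln\tfrac1\delta+O(\Lambda)\right)d_T(h).\tag{2}$$
*Both bounds hold for $\mathrm{GT}$ in place of $R$, with $\alpha=1$.*

**Remark 1.** The teacher does not know $T$. The theorem needs no submodularity ratio, curvature, neighborliness or coherence condition.

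## 4 Teaching the GBS Learner

### 4.1 The Unconstrained Teacher

A round costs two examples. For GBS this factor of two can be avoided, because whenever progress is slow, its query is itself a greedy teaching example.

**Theorem 2.** *With the unconstrained teacher, bounds (1) and (2) hold for $\mathrm{GBS}^+$ in place of $R$, with $\alpha=1$.*

Since $\mathrm{OPT}\le\mathbb E\,\mathrm{GBS}$, this bounds the average slowdown. Taking $T$ to be the GBS tree bounds the tail. Both bounds are attained.

**Theorem 3.** *For every large $n$, each of the following holds for the unconstrained teacher on some class with between $n/4$ and $n$ hypotheses.*

*(a) Every target has $\mathrm{GBS}(h)\le(1+O(1/\Lambda))\log_2n$, while a $1-O(1/\log n)$ fraction of targets have*
$$\min\{\mathrm{GBS}^+(h),\mathrm{GT}(h)\}\ge\left(\tfrac12\Lambda^2-O(\Lambda)\right)\log_2n.$$

*(b) For a given $n^{-1/3}\le\delta\le\frac12$, at least a $\delta$ fraction of targets have slowdown at least*
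$$\frac{\frac12\Lambda^2+\ln\frac1\delta-O(\Lambda)}{1+O\big(1/\Lambda+\ln(1/\delta)/\ln n\big)}.$$

Thus the worst average slowdown is $\frac12\Lambda^2\pm O(\Lambda)$. The same is true of the worst ratio $\mathbb E\,\mathrm{GT}/\mathrm{OPT}$, which concerns classical teaching alone.

For intuition, consider a Hamming ball of radius $r$ around the target in $\{0,1\}^L$. A coordinate removes about an $r/L$ fraction of the ball. Lowering the radius by one divides its volume by about $L/r$. Examples that are barely better than coordinates can therefore occupy a greedy teacher for about
$$\sum_r\frac Lr\ln\frac Lr\approx\tfrac12L\ln^2L$$
steps, although $L$ coordinates would suffice. Appendix C arranges this for almost all targets at once.

**Remark 2.** Although the teacher can hurt on a given class, it improves the worst ratio of GBS to $\mathrm{OPT}$ from $\Theta(\log n/\log\log n)$ to $\Theta((\log\log n)^2)$.

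### 4.2 Effects of Constraints

For $\alpha\ge1$, put $\bar\alpha=\min\{\alpha,\sqrt{n\ln n}\}$ and
$$F(n,\alpha)=\Lambda^2+\frac{\bar\alpha}{\ln n}\ln\frac{e\,n\ln n}{\bar\alpha^2}.$$

**Theorem 4.** *Every $\alpha$-approximate greedy teacher satisfies*
$$\mathbb E\,\mathrm{GBS}^+\le O(F(n,\alpha))\,\mathrm{OPT}.$$
*Conversely, for every large $n$ and every $\alpha\ge1$, there are a class with between $n/4$ and $n$ hypotheses and a constraint $\xi$ for which the greedy teacher is $\alpha$-approximate and the average slowdown is $\Omega(F(n,\alpha))$.*

For $\alpha\le n^{1/3}$, the answer is $\Theta(\alpha+\Lambda^2)$. So for GBS, the losses from greediness and from the constraint add rather than multiply. With no bound on $\alpha$, the answer is $\Theta(\sqrt{n/\log n})$.

## 5 Conclusion

Greedy help can hurt almost every target, but without constraints the average harm is at most $(\frac12+o(1))(\ln\ln n)^2$. Polynomial harm requires severe constraints on the teacher. Our lower bounds are asymptotic and use purpose-built classes and constraints. We leave open whether natural geometric classes admit a constant bound.

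## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We induct on the tree. For a single leaf the sum is $1$. Otherwise, let the child of the root that disagrees with $g$ have $pn$ leaves. The weights in that subtree acquire a factor $\theta p$, and those in the other subtree are unchanged. Since $(1-p)^\theta\le1-\theta p$, the sum is at most
$$((1-p)n)^\theta+\theta p\,(pn)^\theta\le n^\theta(1-\theta p+\theta p)=n^\theta.\qquad\square$$

**Lemma 2.** *Divide a run with target $h$ into consecutive steps. At most $\alpha\Phi(h)$ steps start with some number $m\ge1$ of wrong hypotheses and remove at least $\kappa_h(m)/\alpha$ of them.*

*Proof.* The function $\kappa_h$ is positive and nondecreasing. If such a step leaves $m'$ wrong hypotheses, then
$$\sum_{j=m'+1}^m\frac1{\kappa_h(j)}\ge\frac{m-m'}{\kappa_h(m)}\ge\frac1\alpha.$$
Different steps use disjoint ranges of $j$. $\square$

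**Lemma 3.** *Fix a tree $T$, and let $w\equiv1$ or $w=d_T$. There is a function $t:\mathcal H\to[0,\infty)$ with $\mathbb E[we^t]\le2\,\mathbb E w$ such that, for every $h$,*
$$\Phi(h)\le d_T(h)\left(\tfrac12\Lambda^2+t(h)+O(\Lambda)\right)+O(\Lambda\ln n).$$

*Proof.* Put $N=\ln n$. For integers $1\le r\le N$, define
$$Z_r(h)=\sum_{g\in\mathcal H}W_{r/N}(h,g)\frac{w(g)}{w(h)},
\qquad
e^{t(h)}=1+\sum_re^{-2r}Z_r(h).$$
Lemma 1 gives $\mathbb E[wZ_r]\le e^r\,\mathbb Ew$. Hence $\mathbb E[we^t]\le(1+\frac1{e-1})\mathbb Ew\le2\,\mathbb Ew$.

Fix $h$, and write $\ell=d_T(h)$ and $t=t(h)$. For $g\ne h$, let $I(g)=\{i\le\ell:g(x_i)\ne h(x_i)\}$. This set is nonempty. Also $d_T(g)\ge\min I(g)$, because $g$ follows the path of $h$ until their first disagreement. For either choice of $w$, it follows that
$$\frac{w(g)}{w(h)}\ge\prod_{i\in I(g)}\frac i\ell.$$

Let $V$ attain $\kappa=\kappa_h(m)$. Each index $i$ lies in $I(g)$ for at most $\kappa$ members $g$ of $V$. In particular,
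$$1/\kappa\le\ell/m.\tag{3}$$
Set $c_i=(r/N)\,p_i\,(i/\ell)\le1$. The inequality of arithmetic and geometric means gives
$$e^{t+2r}\ge Z_r(h)\ge\sum_{g\in V}\prod_{i\in I(g)}c_i\ge m\Big(\prod_{i=1}^\ell c_i\Big)^{\kappa/m}.$$
We have $\prod_ip_i=1/n$ and $\ell!\ge(\ell/e)^\ell$. Taking logarithms therefore yields
$$\ln m-t-2r\le\frac\kappa m\Big(\ell\ln\frac{eN}r+N\Big).\tag{4}$$

Let $m_0=e^{t+\Lambda}$. By (3), the terms of $\Phi(h)$ with $m\le\lceil m_0\rceil$ sum to at most $\ell(t+\Lambda+2)$.

For larger $m$, put $v=\ln m-t\in[\Lambda,N]$ and $r=\lceil v/\Lambda\rceil$. Then $r\le2v/\Lambda\le N$, and (4) gives
$$\frac1{\kappa_h(m)}\le\frac1{1-4/\Lambda}\cdot\frac{\ell\ln(N\Lambda/v)+\ell+N}{mv}.$$
The right side is decreasing in the real variable $m\in[m_0,n]$. So the remaining terms sum to at most
$$\frac1{1-4/\Lambda}\int_\Lambda^N\frac{\ell\ln(N\Lambda/v)+\ell+N}{v}\,dv
\le\frac{\frac12\ell\Lambda^2+(\ell+N)\Lambda}{1-4/\Lambda}.$$
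Adding the two contributions proves the lemma. $\square$

**Proof of Theorem 1.** Apply Lemma 3 to an optimal tree with $w=d_T$. Since $\mathbb E[d_Tt]\le\mathbb E[d_Te^t]\le2\,\mathrm{OPT}$ and $\mathrm{OPT}\ge\log_2n$, we get
$$\mathbb E\,\Phi+2\log_2n\le\left(\tfrac12\Lambda^2+O(\Lambda)\right)\mathrm{OPT}.\tag{5}$$

Next apply it to an arbitrary $T$ with $w\equiv1$. By Markov's inequality, at most a $\delta/4$ fraction of targets have $t(h)>\ln(8/\delta)$. By Kraft's inequality, at most a $\delta/4$ fraction have $d_T(h)\le\log_2(\delta n/4)$. All other targets have $d_T(h)=\Omega(\log n)$, and hence
$$\Phi(h)+2\log_2n\le\left(\tfrac12\Lambda^2+\ln\tfrac1\delta+O(\Lambda)\right)d_T(h).\tag{6}$$

A round that starts with $m$ wrong hypotheses has gain at least $\kappa_h(m)/\alpha$. Lemma 2 gives $R(h)\le\alpha\Phi(h)$, and likewise $\mathrm{GT}(h)\le\Phi(h)$. Now use (5) and (6). $\square$

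## Appendix B: Proof of Theorem 2

Call a round with initial version space $U$ *halvable* if $|U\cap S_h(x)|\ge|U|/2$ for some $x$. With the unconstrained teacher, such a round leaves at most $|U|/2$ hypotheses. There are therefore at most $\log_2n$ halvable rounds.

In any other round, the split of every $x$ equals $|U\cap S_h(x)|$. The GBS query then removes as many hypotheses as any example could. The teacher's example does the same in the version space that remains. Applying Lemma 2 with single examples as steps gives
$$\mathrm{GBS}^+(h)\le\Phi(h)+2\log_2n.$$
The theorem follows from (5) and (6). $\square$

## Appendix C: Proof of Theorem 3

We identify an instance with the set of hypotheses that label it $+1$. Fix a large integer $L$ and an integer $1\le K\le2^L$.

**Hypotheses.** Each $u\in\{0,1\}^L$ indexes a *cell*. The cell contains a *center* $h_u$, exactly $K-1$ ordinary *decoys*, and one optional decoy that is present with probability $1/L$. The expected number of decoys per cell is $\lambda=K-1+1/L\in[K/L,K]$.

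For each $u$ and each potential decoy whose cell is at Hamming distance $r\ge1$ from $u$, *link* the decoy to $u$ with probability $1/L$. Also give the pair a *radius* drawn uniformly from $(r-1,r]$. All random choices are independent.

Let $B_u(s)$ be the set of present decoys linked to $u$ with radius at most $s$. Its expected size $\mu(s)$ is continuous and strictly increasing on $[0,L]$. At integers,
$$\mu(r)=\frac\lambda L\sum_{i=1}^r\binom Li.$$

**A schedule of radii.** Set $s_0=\lfloor L/4\rfloor$ and $\mu_j=\mu(s_j)$. Define $s_{j+1}$ by
$$\mu_{j+1}=(1-\epsilon_j)\mu_j,\qquad\epsilon_j=\frac{\lceil s_j\rceil}L+\frac1{L^2}.$$
The $\epsilon_j$ are nonincreasing and lie in $[1/L,1/3]$. If $\lceil s_j\rceil=r$, then $1/\epsilon_j\ge L/r-1$, so
$$\frac1L\le\ln\frac{\mu_j}{\mu_{j+1}}\le\frac{\epsilon_j}{1-\epsilon_j}\le\frac1{L/r-2}\le\frac12.\tag{7}$$

Let $j_r$ be the first index with $s_j\le r$. By (7), $\mu_{j_r}\ge e^{-1/2}\mu(r)$ for $1\le r\le s_0$. For $2\le r\le s_0$, comparing consecutive binomial coefficients gives $\mu(r)/\mu(r-1)\ge L/(2r)$. Using (7) again,
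$$j_{r-1}-j_r\ge\Big(\frac Lr-2\Big)\Big(\ln\frac Lr-2\Big).$$
Summing over $r$ and comparing with an integral gives $j_1\ge\frac12L\ln^2L-O(L\ln L)$.

Since $\mu(1)=\lambda$, we have $\mu_{j_1}\ge K/(eL)$. After $\lfloor(L-2)\ln K\rfloor$ further steps, (7) shows that $\mu_j$ is still at least $1/(eL)$. Put
$$J=j_1+\lfloor(L-2)\ln K\rfloor-\lceil8L\ln L\rceil.$$
The first inequality of (7) and our bound on $j_1$ give
$$\mu_J\ge L^6,\qquad J\ge L\left(\tfrac12\ln^2L+\ln K-O(\ln L)\right).\tag{8}$$
Also $J\le L\ln\mu_0=O(L^2)$.

**Instances.** There are four types.

- *Coordinates:* for each $i\le L$, the union of the cells $u$ with $u_i=1$.
- *Segments:* the initial segments of the decoys of each cell, in a fixed order.
- *Gates:* $G_u=\{h_u\}\cup B_u(s_0)$.
- *Lures:* $A_{u,j}=B_u(s_j)\setminus B_u(s_{j+1})$ for $0\le j<J$.

Coordinates and segments distinguish all hypotheses.

**Lemma 4.** *With positive probability, the following hold simultaneously.*

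1. *For all $u$ and $j<J$, we have $0<|A_{u,j}|<|B_u(s_j)|/2$. Under target $h_u$, the lure $A_{u,j}$ removes strictly more of $B_u(s_j)$ than any other instance.*
2. *If a subcube has $M$ cells and $MK\ge8L/\ln L$, then it contains fewer than $MK/4$ decoys of any one gate.*
3. *At most $2^{L+1}/L$ optional decoys are present.*

*Proof.* Fix $u$ and $j$, and put $B=B_u(s_j)$. The expected sizes of $B$ and $A_{u,j}$ are $\mu_j$ and $\epsilon_j\mu_j$. The expected number of members of $B$ removed by a competing instance is at most

- $\lceil s_j\rceil\mu_j/L$ for a coordinate, by symmetry among the coordinates;
- $\mu_j/L$ for a gate $G_{u'}$ with $u'\ne u$, by independence of the links;
- $\epsilon_j(1-\epsilon_j)\mu_j$ for a lure $A_{u,j'}$ with $j'>j$.

Each of these bounds is at most $(\epsilon_j-L^{-2})\mu_j$.

Each count just considered is a sum $Y$ of independent indicators, one per potential decoy, with mean at most $\mu_j$. Chernoff's inequality gives
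$$\Pr\big(|Y-\mathbb EY|\ge\eta\mu_j\big)\le2e^{-\eta^2\mu_j/3}\qquad(0<\eta\le1).$$
For $\eta=1/(2L^2)$, this is at most $2e^{-L^2/12}$ by (8). There are $4^LL^{O(1)}$ counts in total. So with probability $1-o(1)$, every $A_{u,j}$ has the required size and beats these competitors.

The remaining instances are dominated. A lure $A_{u',j'}$ with $u'\ne u$ is a subset of $G_{u'}$. A segment in a cell other than $u$ removes no more than a coordinate on which that cell differs from $u$. The segments of cell $u$, the gate $G_u$ and the earlier lures of $u$ remove nothing from $B$. This proves property 1 with probability $1-o(1)$.

For property 2, the subcube has $MK$ potential decoys. They belong to a given gate independently, each with probability at most $1/L$. The probability that at least $MK/4$ do so is at most
$$(4e/L)^{MK/4}\le e^{-(2-o(1))L}.$$
There are at most $6^L$ pairs of a gate and a subcube, and $\ln6<2$. So property 2 also holds with probability $1-o(1)$. Property 3 holds with probability at least $\frac12$ by Markov's inequality. $\square$

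Fix such an outcome. The final class consists of two disjoint copies of it, each with its own instances. Add one instance $x_0$ equal to the whole first copy. Every other instance is a proper subset of one copy, so GBS must query $x_0$ first. After that, only the target's copy matters.

**GBS alone.** Suppose the version space is the union of the $M$ cells of a subcube, where $M\ge4$ and $MK\ge8L/\ln L$. A free coordinate has split at least $MK/2$. A segment has split at most $K\le MK/4$. By property 2, a gate or lure has split less than $MK/4+1\le MK/2$. Hence GBS queries a free coordinate.

After at most $L$ such queries, one of the two conditions fails. If $MK<8L/\ln L$, then $O(L/\ln L)$ hypotheses remain, and each further query removes at least one. If $M\le2$, every later version space $U$ has split at least $\max\{1,\lfloor|U|/4\rfloor\}$, since a segment can bisect its larger cell. Then $O(1+\ln K)$ more queries suffice. Thus every target satisfies
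$$\mathrm{GBS}(h)\le L+O(L/\ln L+\ln K).\tag{9}$$

**GBS with the teacher.** Let the target be a center $h_u$. By property 2, the gate $G_u$ leaves fewer than $K2^L/4+1$ hypotheses. A coordinate leaves at least $K2^L/2$. Every other instance of this copy omits $h_u$ and has fewer than $K2^L/4+1$ members, so it also leaves at least $K2^L/2$. The teacher therefore chooses $G_u$ first. So does the classical greedy teacher.

The version space is now $\{h_u\}\cup B_u(s_0)$. Whenever it equals $\{h_u\}\cup B_u(s_j)$ with $j<J$, property 1 makes $A_{u,j}$ the teacher's unique choice. It is also the unique choice of GBS: the split of any instance is at most the number of hypotheses it removes, with equality for $A_{u,j}$. All $J$ lures are therefore used in order, and
$$\min\{\mathrm{GBS}^+(h_u),\mathrm{GT}(h_u)\}\ge J.\tag{10}$$

**Parameters.** Take $K=1$ for (a) and $K=\lfloor1/\delta\rfloor-1$ for (b). Let $L=\lfloor\log_2(n/(4K))\rfloor$. Then $K\le2^L$ and $L=\Theta(\log n)$, so $\ln L=\Lambda+O(1)$. The class size lies in $[2K2^L,4K2^L]\subseteq[n/4,n]$.

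In (a), property 3 shows that centers make up at least a $1-2/L$ fraction of the class. In (b), they make up at least $1/(K+1)\ge\delta$, and $\ln K=\ln(1/\delta)+O(1)$. Both parts now follow from (8)–(10). $\square$

## Appendix D: Proof of Theorem 4

**Upper bound.** Write $C=\mathrm{OPT}$. We claim that in any version space $U$ of size $m\ge2$, the largest split $\sigma$ satisfies
$$\sigma\ge\max\{1,\ m^2/(4nC)\}.\tag{11}$$
This is immediate for $m\le3$. For $m\ge4$, walk down an optimal tree, always following the label given by a majority of the whole set $U$. Each step loses at most $\sigma$ members of $U$. After $\lfloor m/(2\sigma)\rfloor$ steps, at least $m/2\ge2$ members remain, so the walk has not reached a leaf. These members have depth at least $m/(2\sigma)$. Hence $nC\ge m^2/(4\sigma)$.

Fix $1\le a\le\sqrt{nC}$. By (11), at most $a$ rounds start with $m\le a$. Each round also increases $1/m$ by at least $1/(4nC)$, so at most $4a+1$ rounds start with $m>nC/a$.

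Taking $a=\sqrt{nC}$ bounds the cost under any teacher by $O(\sqrt{nC})\le O(\sqrt{n/\ln n})\,C$. This settles the case $\alpha\ge\sqrt{n\ln n}$.

Otherwise take $a=\alpha$, and consider the rounds with $\alpha<m\le nC/\alpha$. A halvable round removes at least $m/(2\alpha)$ hypotheses, so at most $1+2\alpha\ln(nC/\alpha^2)$ of these rounds are halvable. In every other round the query is a greedy example, as in Appendix B. Lemma 2 bounds the number of those rounds by $\Phi(h)$. Thus
$$\mathrm{GBS}^+(h)\le2\Phi(h)+O\!\left(\alpha\ln\frac{enC}{\alpha^2}\right).$$
The function $C\mapsto C^{-1}\ln(enC/\alpha^2)$ is nonincreasing for $C\ge\ln n$. Together with (5), this proves the upper bound.

**The lower-bound class.** The unconstrained teacher is $\alpha$-approximate for every $\alpha$, so Theorem 3(a) supplies the term $\Lambda^2$. For the second term of $F$, we may assume $8\le\alpha\le\sqrt{n\ln n}$. Put
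$$k=\lfloor\alpha/4\rfloor\ge2,\qquad z=\min\{n/8,\ n\ln n/\alpha\}\ge\alpha.$$
Let $b$ be the largest integer with $k2^{b+1}\le z$. Then $b\ge1$ and $2^b>z/\alpha$, so
$$b=\Omega\big(\ln(en\ln n/\alpha^2)\big).$$

The set $D$ of decoys consists of $k$ *bands* of each size $2,4,\dots,2^b$. Thus $|D|\le z$. The other $n-|D|$ hypotheses are centers. The instances are

- *thresholds:* initial segments of the centers;
- *segments:* initial segments of each band, including the whole band;
- *gates:* the sets $\{h\}\cup D$ for centers $h$.

If $x$ is a threshold, let $\xi(x)$ be the set of all gates. Otherwise let $\xi(x)=\{x\}$.

**The teacher is $\alpha$-approximate.** Call a set $D'\subseteq D$ *spread* if it contains at least two bands and is obtained from $D$ by repeatedly deleting a largest band. Its largest band then has size between $|D'|/(2k)$ and $|D'|/2$.

In every run, with or without the teacher, the surviving decoys are either spread or contained in one band. Indeed, only segments separate decoys, and the teacher never supplies a new segment. When the survivors are spread, the only segments GBS can choose are the largest surviving bands, because all other segments have smaller split.

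Call a version space $U$ *slow* if its decoys are spread and make up more than half of it. A slow $U$ has split at least $|U|/(4k)$. In any other $U$ with $|U|\ge2$, at least half of the members are centers, or at least half lie in one band. A threshold or segment bisects that part. Since some split is always positive, the largest split is at least $|U|/6$.

In both cases the query alone removes at least $|U|/\alpha$ hypotheses. Hence the teacher is $\alpha$-approximate.

**GBS alone.** Each path of the GBS tree has $O(\log n)$ nodes that are not slow. The nodes with spread decoys lie on a single path, since each has at most one child with spread decoys. The slow nodes on this path have size less than $2|D|$, and each is at most $1-1/(4k)$ times the size of the previous one. Their sizes sum to at most $8k|D|\le2n\ln n$. Therefore $\mathbb E\,\mathrm{GBS}=O(\log n)$.

**GBS with the teacher.** The first query is a threshold of split $\lfloor n/2\rfloor$, since every other type of instance has at most $n/8+1$ members. Its negative side contains $D$ and at least $n/3$ centers.

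Let the target $h$ be one of those centers. Its own gate removes at least $n/3-1$ further hypotheses, while any other gate removes at most $n/8+1$. So the teacher leaves the version space $\{h\}\cup D$.

From then on, thresholds and gates have split at most one. While at least two bands survive, GBS queries a largest band, and the teacher can only repeat the query. This lasts at least $kb-1$ rounds. The average slowdown is therefore
$$\Omega\!\left(\frac{kb}{\ln n}\right)=\Omega\!\left(\frac\alpha{\ln n}\ln\frac{en\ln n}{\alpha^2}\right).\qquad\square$$
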